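# A Counterexample and a Corrected Bound for Prior Variances in Belief Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When the probabilities stored in a belief network are uncertain, so is every probability computed from them. The main theorem of Neapolitan and Kenevan [1991] asserts that, in a tree with beta distributions, the prior variance at a node never exceeds the largest variance stored at that node. This paper shows that **the theorem is false**, so no proof of it at full strength, simpler or otherwise, can be given. In a network with two nodes, the asserted bound is $9/240$ and the variance is $11/240$. A corrected theorem is then obtained by one short induction. If the stored distributions are Dirichlet, each with parameter sum at least $s$, then a prior probability with mean $m$ has variance at most $m(1-m)/(s+1)$, for any graph and any numbers of alternatives. Two consequences are a bound in terms of the stored variances alone and a sharp condition under which the original inequality does hold.

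## 1 INTRODUCTION

A belief network specifies a joint distribution by a directed acyclic graph and, at each node, a distribution for each combination of values of its parents. These stored distributions are usually estimates, and it is natural to treat them as random. The probability of an event is then a random variable. Its variance before any node is instantiated is called its prior variance.

Much of the work on such variances concerns their computation. Neapolitan and Kenevan [1990] gave a propagation scheme for prior variances, and noted that a probability with mean $m$ has variance at most $m(1-m)$. Van Allen et al. [2008] and Hooper et al. [2009] developed approximations for the variances of conditional probabilities. Hooper [2008] identified queries which have exact beta distributions when the whole network shares one equivalent sample size. Nakamura, Nishino, and Yasuda [2026] compute prior variances in polynomial time for networks of bounded treewidth.

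A different question is whether uncertainty can pile up along a long path. Neapolitan and Kenevan [1991] addressed it in their main theorem (their Theorem 4), which will here be called the Claim.

**Claim** *Suppose that the network is a tree, each node has two alternatives, and the stored probabilities are independent, with densities proportional to $x^a(1-x)^b$ where $a,b\ge 0$. If $B$ has parent $A$, then*

$$V(p(b_1))\le \max\{V(p(b_1|a_1)),\,V(p(b_1|a_2))\}. \tag{1}$$

Section 3 refutes the Claim and locates the error in its published proof. We know of no earlier report of this error. The same section shows that the Claim remains false if the maximum is taken over the entire network and multiplied by any constant.

The Claim was meant to show that confidence in the stored probabilities gives confidence in all prior probabilities, however deep the network. That conclusion is correct, and it follows from the main theorem at the end of Section 4. The remedy is to compare the ratios $V/(m(1-m))$ instead of the variances $V$. One argument then covers all graphs and all numbers of alternatives, with no case analysis.

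The technique comes from the study of maximal correlation. The least constant $\rho$ in inequality (5) below is the squared maximal correlation (see Rényi [1959]) between a random distribution and a sample drawn from it. For a network without arcs, Theorem 3 is an instance of the tensorization theorem of Witsenhausen [1975], and Beigi and Gohari [2015] proved a related result for sources used adaptively. Splitting a variance by conditioning is a standard way to prove such results, and no novelty is claimed for it. None of these results, and none of the lemmas of Neapolitan and Kenevan, is assumed below.

## 2 PRELIMINARY ASSUMPTIONS

A network has finitely many nodes, each with a finite number of alternatives, at least two. As in Neapolitan and Kenevan [1991], the stored distributions are mutually independent. A small $p$ denotes a random probability and a capital $P$ its expected value. The symbols $E$ and $V$ denote expectation and variance over the stored distributions.

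A Dirichlet distribution with positive parameters $\alpha_1,\dots,\alpha_k$ has density proportional to $\prod_i q_i^{\alpha_i-1}$. Its *size* is $s=\sum_i\alpha_i$, and its moments are

$$E(q_i)=\frac{\alpha_i}{s},\qquad E(q_iq_j)=\frac{\alpha_i(\alpha_j+\delta_{ij})}{s(s+1)},\qquad V(q_i)=\frac{\alpha_i(s-\alpha_i)}{s^2(s+1)}, \tag{2}$$

where $\delta_{ij}$ is 1 if $i=j$ and 0 otherwise. When $k=2$, the law of $q_1$ is written $\mathrm{Beta}(\alpha_1,\alpha_2)$.

A Dirichlet distribution will be called *admissible* if every $\alpha_i\ge1$. Its size is then at least 2. The distributions allowed in the Claim are exactly the admissible beta distributions, with $\alpha_1=a+1$ and $\alpha_2=b+1$.

When $A$ is the only parent of $B$ and both have two alternatives, we write

$$X=p(a_1),\qquad Y_i=p(b_1|a_i),\qquad V_i=V(Y_i),$$
$$M=\max(V_1,V_2),\qquad D=E(Y_1)-E(Y_2).$$

The variables $X,Y_1,Y_2$ are independent, and $p(b_1)=XY_1+(1-X)Y_2$.

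## 3 REFUTING THE CLAIMED BOUND

The examples rest on one identity. It is equivalent to Lemma 4 of Neapolitan and Kenevan [1991], which is correct.

**Lemma 1** *In the notation above,*

$$V(p(b_1))=D^2V(X)+V_1E(X^2)+V_2E((1-X)^2). \tag{3}$$

**Proof** Given $X$, the variable $p(b_1)$ has mean $E(Y_2)+DX$ and variance $V_1X^2+V_2(1-X)^2$. Add the variance of the first to the expected value of the second. □

The first term of (3) is uncertainty inherited from the parent, and it need not be small when $V_1$ and $V_2$ are. To exploit this, call the arc from $A$ to $B$ an *$n$-link* if $Y_1\sim\mathrm{Beta}(n,1)$ and $Y_2\sim\mathrm{Beta}(1,n)$, where $n\ge1$. By (2), an $n$-link has

$$D=\frac{n-1}{n+1},\qquad V_1=V_2=v_n:=\frac{n}{(n+1)^2(n+2)}. \tag{4}$$

### 3.1 THE CASE OF TWO NODES

**Theorem 1** *The Claim is false.*

**Proof** Let $A$ be a root with $X$ uniform on $[0,1]$, and join it to $B$ by a 3-link. The three stored densities are $1$, $3x^2$, and $3(1-x)^2$, all of which the Claim allows. Here $V(X)=1/12$, $E(X^2)=E((1-X)^2)=1/3$, $D=1/2$, and $V_1=V_2=3/80$. By (3),

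$$V(p(b_1))=\frac14\cdot\frac1{12}+\frac23\cdot\frac3{80}=\frac{11}{240}>\frac9{240}=\max(V_1,V_2).\qquad\square$$

With an $n$-link in place of the 3-link, the left side of (1) tends to $1/12$ as $n\to\infty$, while the right side tends to 0. So no bound which depends only on $V_1$ and $V_2$, and which tends to zero with them, can be valid.

The published proof fails in the last step of its Theorem 2. That step needs

$$\sqrt{1-12V_2}\le 4V_2-1,$$

and deduces this from the inequality between the squares of the two sides. But an admissible beta distribution has $V_2\le1/12$. The right side is therefore negative, and the needed inequality never holds. The example above refutes that Theorem 2 as well.

### 3.2 THE CASE OF CHAINS

In the example, the root is more uncertain than the link. One might hope to save the Claim by including the ancestors of $B$ in the maximum. The next theorem, with $\gamma=1$, rules this out.

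**Theorem 2** *Let $C>0$ and $\gamma>1/2$. There is a chain satisfying the hypotheses of the Claim in which all stored probabilities have the same variance $v$, and some node has prior variance greater than $Cv^\gamma$.*

**Proof** Give the root the distribution $\mathrm{Beta}(n,1)$ and make every arc an $n$-link. Every stored variance is then $v=v_n$. Let $w_k$ be the prior variance at depth $k$. For any $X$,

$$E(X^2)+E((1-X)^2)=\tfrac12+2E\big((X-\tfrac12)^2\big)\ge\tfrac12+2V(X).$$

Hence (3) gives $w_{k+1}\ge cw_k+v/2$, where $c=D^2+2v>0$. By (4), $1-D^2=4(n+2)v$, so $1-c=(4n+6)v>0$. It follows that

$$w_k\ge\frac v2\,(1+c+\dots+c^{k-1})=\frac{1-c^k}{8n+12}.$$

Since $v_n<n^{-2}$ and $2\gamma>1$, we can choose $n$ with $Cv_n^\gamma<1/(8n+12)$. Then $w_k>Cv^\gamma$ for all large $k$. □

## 4 OBTAINING A CORRECT UPPER BOUND

For a distribution $q$ on a finite set and a real function $f$ on that set, write $q[f]=\sum_xq(x)f(x)$. Let $\rho\ge0$. Call a random distribution $q$ with mean $Q$ *$\rho$-concentrated* if, for every nonrandom $f$,

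$$V(q[f])\le\rho\,\big(Q[f^2]-Q[f]^2\big). \tag{5}$$

The expression in parentheses is nonnegative, so the property persists when $\rho$ is increased. We first need two facts about Dirichlet distributions.

**Lemma 2** *If $q$ is Dirichlet of size $s$, then $q$ is $1/(s+1)$-concentrated.*

**Proof** Multiplying the middle formula of (2) by $f(i)f(j)$ and summing gives

$$E(q[f]^2)=\frac{sQ[f]^2+Q[f^2]}{s+1}.$$

Subtracting $Q[f]^2$ gives (5), with equality. □

**Lemma 3** *If $q$ is admissible Dirichlet of size $s$, then $1/(s+1)\le2\sqrt{V(q_i)/3}$ for every $i$.*

**Proof** Since $1\le\alpha_i\le s-1$, we have $\alpha_i(s-\alpha_i)\ge s-1$. By (2), $(s+1)^2V(q_i)\ge1-s^{-2}\ge3/4$. □

The next theorem carries concentration through the network.

**Theorem 3** *If every distribution stored in a belief network is $\rho$-concentrated, then so is the joint distribution $p$.*

**Proof** We use induction on the number of nodes. For one node the conclusion is the hypothesis. Otherwise let $B$ be a node without children. The other nodes form a belief network. Let $x$ range over their joint values, and let $q$ be their joint distribution, with mean $Q$. Then $p(x,b)=q(x)p(b|x)$. Since $q$ is independent of the distributions stored at $B$, also $P(x,b)=Q(x)P(b|x)$.

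Given $f$, put

$$g(x)=\sum_bp(b|x)f(x,b),\qquad G(x)=E(g(x)).$$

Then $p[f]=q[g]$, and the conditional mean of this variable given $q$ is $q[G]$. Therefore

$$V(p[f])=V(q[G])+E\big(q[g-G]^2\big).$$

For the first term, the induction hypothesis and $Q[G]=P[f]$ give

$$V(q[G])\le\rho\,\big(Q[G^2]-P[f]^2\big).$$

For the second, apply $q[h]^2\le q[h^2]$ to $h=g-G$, use the independence of $q$ and $g$, and then apply (5) to each stored distribution $p(\cdot|x)$:

$$E\big(q[g-G]^2\big)\le\sum_xQ(x)V(g(x))\le\rho\,\big(P[f^2]-Q[G^2]\big).$$

When the two bounds are added, $Q[G^2]$ cancels and leaves (5) for $p$. □

With two alternatives, (5) says just that $V(q_1)\le\rho\,Q_1(1-Q_1)$. Theorem 3 of Neapolitan and Kenevan [1991], which they prove by a lengthy case analysis, states in other notation that this inequality with $\rho=1/2$ passes from parent to child. It thus follows from Lemma 2 and the case of two nodes above.

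**Theorem 4 (Main Theorem)** *Consider any belief network whose stored distributions are Dirichlet. Let $H$ be an event determined by some of the nodes, and let $N$ consist of those nodes and their ancestors.*

*(a) If every distribution stored in $N$ has size at least $s$, then*

$$V(p(H))\le\frac{P(H)(1-P(H))}{s+1}.$$

*(b) If the distributions stored in $N$ are admissible, and $L$ is the largest variance of a probability stored in $N$, then*

$$V(p(H))\le\sqrt{L/12}.$$

*(c) Assume the hypotheses of the Claim, and let $t\ge2$ be the smallest size stored at $A$ or at an ancestor of $A$. Then*

$$V(p(b_1))\le M+\frac{\max(0,\;D^2-2tM)}{4(t+1)}.$$

*In particular, (1) holds if $D^2\le2tM$, and hence whenever $|D|\le2\sqrt M$.*

**Proof** (a) Summing out the nodes outside $N$, children before parents, leaves a belief network on $N$ with the same $p(H)$. By Lemma 2 and Theorem 3, its joint distribution is $1/(s+1)$-concentrated. Take $f$ in (5) to be the indicator of $H$.

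(b) Let $s$ be the smallest size stored in $N$. Part (a) and Lemma 3, applied to a distribution of that size, give

$$V(p(H))\le\frac1{4(s+1)}\le\frac12\sqrt{L/3}=\sqrt{L/12}.$$

(c) Part (a), applied to $a_1$, gives

$$(t+1)V(X)\le E(X)(1-E(X))=E(X(1-X))+V(X).$$

Thus $V(X)\le1/(4(t+1))$ and $E(X(1-X))\ge tV(X)$. Since $X^2+(1-X)^2=1-2X(1-X)$, identity (3) yields

$$V(p(b_1))\le D^2V(X)+M\big(1-2E(X(1-X))\big)\le M+(D^2-2tM)V(X). \tag{6}$$

The bound on $V(X)$ completes the proof. □

Each part is sharp in the following sense. Part (a) is an equality when $H$ is an alternative of a root of size $s$. Part (b) is an equality for a uniform root with two alternatives, and by Theorem 2 its exponent $1/2$ cannot be raised, whatever constant is used. Part (c) is an equality in the example of Theorem 1. Moreover, if $A$ is the root and $V_1=V_2$, both inequalities in (6) are equalities. In that case the condition $D^2\le2tM$ is necessary as well as sufficient for (1).

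## 5 FUTURE RESEARCH

Two questions are not settled here. The first is the best coefficient of $\sqrt L$ in Theorem 4(b) as $L\to0$. The proofs of Theorem 2 and Lemma 3 place it between $1/8$ and $1/4$. The second concerns probabilities inferred from evidence. These are ratios $p(H,W)/p(W)$, while (5) controls only linear functions of $p$. It would be useful to know whether their variances have a comparable bound in terms of $s$ and the probability of the evidence $W$.
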